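# Empirical Bayes Estimation for $L_1$ and Other Norm Regularizers: A Dimension-Free Lower Bound on the Probability of Pruning Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the one-parameter lasso model, empirical Bayes estimation responds to pure noise by sending the regularization parameter to infinity with probability about 0.68. We study how far this statement extends in linear regression with Gaussian noise of known variance and a single regularization parameter. For every nonzero design matrix and every regularizer that is a power $\kappa\ge1$ of a norm, including lasso and group lasso, we prove that the probability is at least a positive absolute constant. It never exceeds the one-parameter value, and it tends to 1/2, uniformly over these models, as an effective rank grows. No unimodality of the marginal likelihood is assumed. We also bound the moments of order less than one of the maximized Bayes factor, within a factor of four of the best uniform bound. Finally, we construct non-convex regularizers for which the probability is exponentially small in the dimension.

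**key words:** *lasso regression, empirical Bayes, automatic relevance determination, log-concave prior, Gaussian correlation inequality*

## 1. Introduction

The empirical Bayes method selects a regularization parameter $\lambda$ by maximizing the marginal likelihood. The maximum may lie at $\lambda=\infty$, in which case all coefficients governed by $\lambda$ are pruned. This effect is called automatic relevance determination (ARD) [1]. A basic measure of its usefulness is the probability of pruning when the responses contain no signal.

Yoshida and Watanabe [2] solved the lasso model with one parameter. They proved that its marginal likelihood is unimodal, found the exact pruning condition, and observed that pure noise satisfies it with probability about 0.68. They asked what happens with more parameters. Their later paper [3] gives a pruning condition for general designs, assuming that the marginal likelihood is quasiconcave. Sufficient conditions for pruning a single weight are studied in [4].

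For ridge regression, the question is whether the maximum likelihood estimate of a variance component is zero. In regular models the limiting probability of this event is 1/2 [5], [6]. Crainiceanu and Ruppert [7] derived finite-sample null distributions for Gaussian random effects and showed that the probability depends on the design. Their analysis uses the closed form of the Gaussian marginal likelihood.

The lasso with a general design has no such closed form. Expanding its marginal likelihood at $\lambda=\infty$ gives a necessary condition for pruning, and hence only an upper bound on the probability. A lower bound must exclude a higher peak at every finite $\lambda$, and a design may contain arbitrarily many scales at which a peak could appear. We know of no published lower bound for the lasso that is uniform over designs.

In this study, we prove such a bound. It depends on neither the sample size, the dimension, the design, nor the norm that defines the regularizer. We pair it with two statements that limit its possible value: the probability found in [2] is the largest possible, and the probability approaches 1/2 in models of large effective rank. The proof treats the log marginal likelihood as the solution of a differential equation in $\log\lambda$. It bounds the probability of having no higher peak on a bounded number of ranges of $\lambda$, and joins these ranges by the Gaussian correlation inequality. The resulting constant is very small, and we do not determine the best one.

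Section 2 defines the model. Section 3 proves the lower bound, and Sect. 4 gives the limit 1/2. Section 5 bounds the height of the marginal likelihood when pruning fails. Section 6 discusses the assumptions, including the non-convex example, and Sect. 7 concludes.

## 2. Norm-Regularized Regression Model

Let $X\in\mathbb R^{n\times d}$ be a fixed nonzero matrix. We consider

$$
p(y|w)=(2\pi)^{-n/2}e^{-|y-Xw|^2/2},\qquad p(w|\lambda)\propto e^{-\lambda h(w)},\qquad h(w)=\|w\|_*^{\kappa}. \tag{1}
$$

Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|_*$ is any norm on $\mathbb R^d$, and $\kappa\ge1$. Lasso, group lasso with a common $\lambda$, and ridge are special cases. A known noise variance can be reduced to one by rescaling.

The marginal likelihood is $Z(\lambda)=\int p(y|w)p(w|\lambda)\,dw$, and its limit is $Z(\infty)=p(y|0)$. We write $\hat\lambda=\infty$ when $Z(\lambda)\le Z(\infty)$ for all $\lambda>0$.

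Let $W$ have density $p(w|1)$, and put

$$
V=XW,\qquad \Sigma=\operatorname{Cov}(V),\qquad r=\frac{(\operatorname{tr}\Sigma^2)^2}{\operatorname{tr}\Sigma^4}\ge1 .
$$

We call $r$ the effective rank. For the lasso, $\Sigma=2XX^{\mathsf T}$. With $\tau=-\kappa^{-1}\log\lambda$, the log Bayes factor is

$$
\ell_\tau(y)\equiv\log\frac{Z(\lambda)}{Z(\infty)}
=\log \mathbb E_V\exp\Big(e^{\tau}V\cdot y-\tfrac12e^{2\tau}|V|^2\Big). \tag{2}
$$

It is an even convex function of $y$.

Only the projection of $y$ onto the range of $X$ enters (2), so we work in that range. There $V$ has an even log-concave density, which is the only property of the prior that we use. Rescaling $V$ shifts $\tau$, so in the proofs we assume $\operatorname{tr}\Sigma^2=1$. We put

$$
t=e^{2\tau},\qquad \rho=r^{-1/4}=(\operatorname{tr}\Sigma^4)^{1/4}\le 1,\qquad Q(y)=\tfrac12\big(y^{\mathsf T}\Sigma y-\operatorname{tr}\Sigma\big).
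$$

Unless otherwise stated, $\mathbb P$ and $\mathbb E$ refer to pure noise, that is, to the standard Gaussian law $\gamma$ of $y$. Thus $\mathbb EQ=0$, $\mathbb EQ^2=1/2$ and $\mathbb Ee^{\ell_\tau}=1$. A dot denotes differentiation in $\tau$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3. Probability of Pruning

Let $p_1=\operatorname{erf}(1/\sqrt2)\approx0.6827$, the probability obtained in [2].

**Theorem 1 (Main Result):** There is an absolute constant $c>0$ such that every model (1) satisfies, under pure noise,

$$
c\le \mathbb P(\hat\lambda=\infty)\le p_1 . \tag{3}
$$

The upper bound is attained when $X$ has rank one.

The contribution is the lower bound. The upper bound follows quickly from the expansion at $\lambda=\infty$, as in [3], and the first of the following known results.

- **Quadratic forms** ([8]; also [9, Theorem 2] and continuity). For every nonzero positive semidefinite $\Sigma$, $\mathbb P(y^{\mathsf T}\Sigma y\le\operatorname{tr}\Sigma)\le p_1$.
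- **Kwapień's inequality** [10]. If $f$ is convex and integrable, then $\mathbb P(f\le\mathbb Ef)\ge1/2$.
- **Gaussian correlation inequality** [11]. If $S,S'$ are closed convex sets symmetric about the origin, then $\gamma(S\cap S')\ge\gamma(S)\gamma(S')$.

(Proof of Theorem 1)

We need three lemmas. For $0\le\alpha<1$, let $\mathbb E_\alpha$ and $\operatorname{Var}_\alpha$ refer to the probability measure proportional to $e^{\alpha\ell_\tau}d\gamma$. Put

$$
\varepsilon=1-\alpha,\qquad J_\alpha(\tau)=\mathbb E_\alpha|\nabla\ell_\tau|^2>0 .
$$

This section uses only $\alpha=0$. The other values are needed in Sect. 5.

**Lemma 1:** For all $\tau$ and $0\le\alpha<1$,

$$
\mathbb E_\alpha\dot\ell=-\varepsilon J_\alpha,\qquad
2\operatorname{Var}_\alpha\dot\ell\le\dot J_\alpha\le12J_\alpha,\qquad
\operatorname{Var}_0\ell\le J_0/2 . \tag{4}
$$

If $\varepsilon\le1/16$, then also

$$
\dot J_\alpha\ge\big(\alpha-4\sqrt{\alpha\varepsilon J_\alpha}\,\big)J_\alpha . \tag{5}
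$$

The proof is in Appendix B. Write

$$
J=J_0,\qquad K(\tau)=-\mathbb E\ell_\tau>0,\qquad \bar\ell_\tau=\ell_\tau+K(\tau).
$$

The next lemma, proved in Appendix C, treats large $\lambda$.

**Lemma 2:** As $\tau\to-\infty$, we have $\ell_\tau/t\to Q$ pointwise, $K\to0$ and $J\to0$. There is an absolute constant $c_0\in(0,1]$ such that, if $t=e^{2\tau}\le c_0\rho^{-1/5}$, then $J(\tau)\ge t^2/2$ and

$$
\mathbb P\big(Q\le0\ \text{ and }\ \ell_\sigma>0\text{ for some }\sigma\le\tau\big)\le C(\rho t)^{1/10}. \tag{6}
$$

By (4), $\dot K=J$ and $J$ is nondecreasing. Integrating $\dot J\le12\dot K$ from $-\infty$ gives $J\le 12K$. In summary,

$$
\dot K=J\le12K,\qquad \mathbb E\bar\ell^{\,2}\le J/2,\qquad \mathbb E(\partial_\tau\bar\ell)^2\le6J . \tag{7}
$$

These estimates control small $\lambda$.

**Lemma 3:** For every $\sigma$, $\ \mathbb P(\ell_\tau>0\text{ for some }\tau\ge\sigma)\le10/K(\sigma)$.

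(Proof of Lemma 3)

Since $K$ increases, $\partial_\tau(\bar\ell/K)^2\le2|\bar\ell|\,|\partial_\tau\bar\ell|/K^2$. The Cauchy–Schwarz inequality and (7) give

$$
\mathbb E\sup_{\tau\ge\sigma}\Big(\frac{\bar\ell_\tau}{K(\tau)}\Big)^2
\le\frac{J(\sigma)}{2K(\sigma)^2}+2\sqrt3\int_\sigma^\infty\frac{\dot K}{K^2}\,d\tau
\le\frac{6+2\sqrt3}{K(\sigma)} .
$$

If $\ell_\tau>0$, then $\bar\ell_\tau/K(\tau)>1$. Markov's inequality proves the lemma. □

For an interval $I$, let

$$
S_I=\{y:\ell_\tau(y)\le0\text{ for all }\tau\in I\}.
$$

This set is closed, convex and symmetric, and $\{\hat\lambda=\infty\}=S_{\mathbb R}$. We cover $\mathbb R$ by a bounded number of intervals.

*(i) Large $\lambda$.* Kwapień's inequality gives $\mathbb P(Q\le0)\ge1/2$. Choose an absolute constant $t_0=e^{2\tau_0}\le c_0$ for which the right side of (6) is at most $1/4$ for all $\rho\le1$. Then

$$
\gamma(S_{(-\infty,\tau_0]})\ge\tfrac14 .
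$$

For all $\tau\ge\tau_0$, we have $J(\tau)\ge t_0^2/2$ and $K(\tau)\ge t_0^2/24$.

*(ii) Intermediate $\lambda$.* Put $\delta=t_0/70$, and let $I=[\sigma,\sigma+\delta]$ with $\sigma\ge\tau_0$. By (7), $K\le e^{12\delta}K(\sigma)\le eK(\sigma)$ on $I$. Hence

$$
\mathbb E|\partial_\tau\bar\ell|\le\sqrt{72eK(\sigma)}\le14\sqrt{K(\sigma)}\qquad(\tau\in I).
$$

On $I$ we also have $\ell_\tau\le\bar\ell_\sigma+\int_I|\partial_\tau\bar\ell|\,d\tau-K(\sigma)$. Therefore

$$
\mathbb E\sup_{\tau\in I}\ell_\tau\le14\delta\sqrt{K(\sigma)}-K(\sigma)\le0,
$$

because $14\delta=t_0/5\le\sqrt{K(\sigma)}$. The supremum is convex in $y$, so Kwapień's inequality yields $\gamma(S_I)\ge1/2$.

*(iii) Small $\lambda$.* Let $n_0=\lceil2800/t_0^3\rceil$ and $\tau_1=\tau_0+n_0\delta$. Then $K(\tau_1)\ge n_0\delta t_0^2/2\ge20$. Lemma 3 gives $\gamma(S_{[\tau_1,\infty)})\ge1/2$.

The interval in (i), $n_0$ intervals of type (ii), and the interval in (iii) cover $\mathbb R$. The Gaussian correlation inequality gives $\gamma(S_{\mathbb R})\ge2^{-n_0-3}$, which is the lower bound.

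By Lemma 2, $S_{\mathbb R}\subset\{Q\le0\}$, so the result on quadratic forms gives the upper bound. In rank one, $y$ is a scalar and $Q\le0$ means $|y|\le1$. For such $y$,

$$
e^{\ell_\tau(y)}=\mathbb E_V\big[\cosh(e^\tau Vy)\,e^{-tV^2/2}\big]\le1,
$$

since $\cosh x\le e^{x^2/2}$. Thus the upper bound is attained. □

## 4. Asymptotic Behavior

In this section, we show that the necessary condition $Q\le0$ is sufficient with high probability when the effective rank is large.

**Theorem 2:** There is an absolute constant $C$ such that every model (1) satisfies, under pure noise,

$$
\mathbb P\big(y^{\mathsf T}\Sigma y\le\operatorname{tr}\Sigma\ \text{ and }\ \hat\lambda\ne\infty\big)\le Cr^{-1/50} \tag{8}
$$

and

$$
\Big|\mathbb P(\hat\lambda=\infty)-\frac12\Big|\le Cr^{-1/50}. \tag{9}
$$

For the lasso, the first condition in (8) reads $|X^{\mathsf T}y|\le\|X\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. This is the criterion derived in [3] under quasiconcavity. Inequality (8) bounds its error probability on pure noise without that assumption.

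The lasso with $X=I_d$ has $r=d$. Hence the constant $c$ in (3) cannot exceed $1/2$, even for the lasso alone. We have not optimized the exponent $1/50$.

(Proof of Theorem 2)

Take $t=e^{2\tau}=c_0\rho^{-1/5}$. Lemma 2 and (7) give $K(\tau)\ge t^2/24$. By (6) and Lemma 3, the probability in (8) is at most

$$
C(\rho t)^{1/10}+240/t^2\le C\rho^{2/25}=Cr^{-1/50}.
$$

In an eigenbasis of $\Sigma$, $Q$ is a weighted sum of independent centered $\chi_1^2$ variables. The Berry–Esseen theorem gives

$$
|\mathbb P(Q\le0)-1/2|\le C\operatorname{tr}\Sigma^3\le C(\operatorname{tr}\Sigma^4)^{1/2}=Cr^{-1/2}.
$$

Together with (8) and $S_{\mathbb R}\subset\{Q\le0\}$, this proves (9). □

## 5. Maximized Marginal Likelihood

By Theorem 1, pure noise escapes pruning with probability at least $1-p_1\approx0.32$. We now bound the evidence that it can produce. Let

$$
M=\sup_{\lambda>0}\frac{Z(\lambda)}{Z(\infty)} .
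$$

**Theorem 3:** Every model (1) satisfies, under pure noise,

$$
\mathbb EM^\alpha\le\frac{2}{\sqrt{1-\alpha}}\qquad(0<\alpha<1). \tag{10}
$$

For each such $\alpha$, the supremum of $\mathbb EM^\alpha$ over the models (1) is at least $\frac12+\frac1{2\sqrt{1-\alpha}}$.

Thus, at positive arguments, the moment generating function of $2\log M$ is at most twice that of $\chi_1^2$. The first step of the proof, which controls a supremum through the increments of a fractional power of the likelihood ratio, follows a classical idea [12].

(Proof of Theorem 3)

First assume $\varepsilon=1-\alpha\le1/16$, and put $R(\tau)=-\log\mathbb Ee^{\alpha\ell_\tau}$. Jensen's inequality and Fatou's lemma give $R\ge0$ and $R(-\infty)=0$. By (4),

$$
\dot R=\alpha\varepsilon J_\alpha>0,\qquad 0\le\ddot R\le12\dot R .
$$

Hence $\dot R(-\infty)=0$ and $R(\infty)=\infty$. By (5), $\ddot R\ge\frac7{16}\dot R$ as long as $\dot R\le1/64$. Integrating from $-\infty$, we obtain

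$$
\tfrac7{16}\min\{R,\tfrac1{28}\}\le\dot R\le12R . \tag{11}
$$

We have $M^\alpha\le1+\alpha\int e^{\alpha\ell}(\dot\ell)_+\,d\tau$. Since $\mathbb E_\alpha\dot\ell\le0$, (4) gives

$$
\mathbb E_\alpha(\dot\ell)_+\le\tfrac12\big(\operatorname{Var}_\alpha\dot\ell\big)^{1/2}\le\big(\ddot R/(8\alpha\varepsilon)\big)^{1/2}.
$$

Regard $g=\log\dot R$ as a function of $R$, so that $g'=\ddot R/\dot R^2$. Then

$$
\mathbb EM^\alpha\le1+\frac1{\sqrt{8\varepsilon}}\int_0^\infty e^{-R}\sqrt{g'(R)}\,dR . \tag{12}
$$

Put $\omega(R)=\sqrt R\,e^{-R}$. By the Cauchy–Schwarz inequality, the square of the integral in (12) is at most $\sqrt\pi\int\omega g'$. By (11), integration by parts leaves no boundary terms, so $\int\omega g'=-\int\omega'g$. Use the lower bound in (11) on $(0,\frac12)$, where $\omega'>0$, and the upper bound on $(\frac12,\infty)$. Integrating by parts again gives

$$
\begin{aligned}
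\int_0^\infty\omega g'\,dR
&\le\omega(\tfrac12)\log384+\int_0^{1/28}\frac{e^{-R}}{\sqrt R}\,dR+\int_{1/2}^\infty\frac{e^{-R}}{\sqrt R}\,dR\\
&\le\frac{\log384}{\sqrt{2e}}+\frac2{\sqrt{28}}+\sqrt\pi\,(1-p_1)<3.5 .
\end{aligned}
$$

It follows that $\mathbb EM^\alpha\le1+0.9/\sqrt\varepsilon$, which proves (10) for $\varepsilon\le1/16$.

In particular, $\mathbb EM^{15/16}\le4.6$. For $\alpha<15/16$, Jensen's inequality gives $\mathbb EM^\alpha\le e^{1.63\alpha}$. Since

$$
\sqrt\varepsilon\,e^{1.63(1-\varepsilon)}\le e^{1.63}/\sqrt{3.26e}<2,
$$

(10) holds in this case too.

For the last assertion, take ridge regression with $X=I_d$. Then $\log M=\frac d2(s-1-\log s)$, where $s=\max\{1,|y|^2/d\}$. As $d\to\infty$, this converges in law to $\xi_+^2/2$ with $\xi\sim\mathcal N(0,1)$. Fatou's lemma and $\mathbb Ee^{\alpha\xi_+^2/2}=\frac12+\frac1{2\sqrt{1-\alpha}}$ finish the proof. □

## 6. Discussion

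### 6.1 The Role of Convexity

The framework of [3] also allows homogeneous regularizers that are not convex. Theorem 1 does not extend to that class, because a single $\lambda$ can then visit $d$ copies of the one-parameter model in turn.

**Proposition 1:** Let $d\ge2$ and $X=I_d$. Let $h$ in (1) range instead over minima of $d$ weighted $L_1$ norms. Under pure noise, the infimum of $\mathbb P(\hat\lambda=\infty)$ is at most $p_1^{\,d}$.

(Proof of Proposition 1)

For $\delta,\eta\in(0,1)$, let $h=\min_ih_i$, where

$$
h_i(w)=\delta^{-i}|w_i|+\eta^{-1}\delta^{2i/(d-1)}\sum_{j\ne i}|w_j| .
$$

We have $\int e^{-h_i}=2^d\eta^{d-1}\delta^{-i}$. For fixed $\delta$ and $i\ne j$,

$$
\int\min\{e^{-h_i},e^{-h_j}\}\le\int e^{-(h_i+h_j)/2}=O(\eta^d).
$$

Hence, as $\eta\to0$, the law of $W$ converges weakly to a mixture with weights $\pi_i\propto\delta^{-i}$. Its $i$th component is the law of $\delta^i\xi e_i$, where $\xi$ is standard Laplace and $e_i$ is the $i$th coordinate vector. It follows that

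$$
\frac{Z(\lambda)}{Z(\infty)}-1\to\sum_j\pi_jG(\delta^j/\lambda,\,y_j),\qquad
G(b,x)\equiv\mathbb E_\xi e^{b\xi x-b^2\xi^2/2}-1 .
$$

For fixed $x$, $G$ is bounded in $b$ and is $O(b^2)$ as $b\to0$.

Suppose $|y_i|>1$ for some $i$. By [2, Theorem 1], $G(b,y_i)>0$ for some $b>0$. At $\lambda=\delta^i/b$, the sum above equals $\pi_i\{G(b,y_i)+O(\delta)\}$, which is positive for small $\delta$. Two applications of Fatou's lemma now give

$$
\limsup_{\delta\to0}\,\limsup_{\eta\to0}\,\mathbb P(\hat\lambda=\infty)\le\mathbb P(\max_i|y_i|\le1)=p_1^{\,d}.
$$

□

### 6.2 Nonzero Signals

Suppose $y\sim\mathcal N(\mu,I_n)$. Since $S_{\mathbb R}$ is symmetric, the pruning probability equals

$$
e^{-|\mu|^2/2}\int_{S_{\mathbb R}}\cosh(\mu\cdot y)\,d\gamma .
$$

It is therefore at least $ce^{-|\mu|^2/2}$ in every model (1).

### 6.3 The Best Constant

Theorems 1 and 2 place the best constant in (3) in $(0,1/2]$. They also show that a model with pruning probability below $1/2-\delta$ must have effective rank at most $(C/\delta)^{50}$. We have not been able to decide whether $1/2$ is a lower bound for every lasso design. Unknown noise variance and several separately estimated regularization parameters are outside our analysis.

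## 7. Conclusion

We studied ARD on pure Gaussian noise of known variance, for regularizers that are convex powers of norms and have one regularization parameter. The pruning probability of the one-parameter lasso is the largest possible, and no design or norm reduces it by more than an absolute factor. The probability approaches 1/2 uniformly as the effective rank grows. Without convexity, no dimension-free lower bound holds.

## References

[1] M.E. Tipping, "Sparse Bayesian learning and the relevance vector machine," J. Machine Learn. Res., vol.1, pp.211–244, 2001.

[2] T. Yoshida and K. Watanabe, "Empirical Bayes estimation for $L_1$ regularization: A detailed analysis in the one-parameter lasso model," IEICE Trans. Fundamentals, vol.E101-A, pp.2184–2191, 2018.

[3] T. Yoshida and K. Watanabe, "Empirical Bayes estimation for lasso-type regularizers: Analysis of automatic relevance determination," arXiv:2501.11280, 2025.

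[4] J. Möderl, E. Leitinger, and B.H. Fleury, "General pruning criteria for fast SBL," arXiv:2509.21572, 2025.

[5] H. Chernoff, "On the distribution of the likelihood ratio," Ann. Math. Statist., vol.25, pp.573–578, 1954.

[6] S.G. Self and K.-Y. Liang, "Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions," J. Amer. Statist. Assoc., vol.82, pp.605–610, 1987.

[7] C.M. Crainiceanu and D. Ruppert, "Likelihood ratio tests in linear mixed models with one variance component," J. Royal Statistical Society, Series B, vol.66, pp.165–185, 2004.

[8] G.J. Székely and N.K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," Probab. Theory Related Fields, vol.126, pp.184–202, 2003.

[9] F. Roosta-Khorasani, G.J. Székely, and U.M. Ascher, "Assessing stochastic algorithms for large scale nonlinear least squares problems using extremal probabilities of linear combinations of gamma random variables," arXiv:1404.0122, 2014.

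[10] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in Probability in Banach Spaces 9, pp.271–272, Birkhäuser, 1994.

[11] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," Far East J. Theor. Stat., vol.48, pp.139–145, 2014.

[12] I.A. Ibragimov and R.Z. Has'minskii, Statistical Estimation: Asymptotic Theory, Springer, 1981.

[13] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," Ars Inveniendi Analytica, 2023, arXiv:2303.14938.

[14] D. Bakry, I. Gentil, and M. Ledoux, Analysis and Geometry of Markov Diffusion Operators, Springer, 2014.

[15] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," J. Funct. Anal., vol.214, pp.410–427, 2004.

[16] Y. Chen, "An almost constant lower bound of the isoperimetric coefficient in the KLS conjecture," Geom. Funct. Anal., vol.31, pp.34–61, 2021.

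[17] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," Geom. Funct. Anal., vol.23, pp.532–569, 2013.

[18] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," Math. Res. Lett., vol.8, pp.233–248, 2001.

## Appendix A: Derivatives of the Log Bayes Factor

We first state the functional inequalities that we use. Let $\mu=e^{-\psi}dx$ be a probability measure such that $\psi-\varepsilon|x|^2/2$ is convex, with $\varepsilon>0$. Klartag's form of the Poincaré inequality [13, Theorem 1.3] is

$$
\operatorname{Var}_\mu f\le\sqrt{\|\operatorname{Cov}\mu\|_{\rm op}/\varepsilon}\;\mathbb E_\mu|\nabla f|^2\le\varepsilon^{-1}\mathbb E_\mu|\nabla f|^2 . \tag{A·1}
$$

For smooth $\psi$, the operator $\mathcal L_\mu=\Delta-\nabla\psi\cdot\nabla$ satisfies $\mathbb E_\mu[g\mathcal L_\mu f]=-\mathbb E_\mu[\nabla f\cdot\nabla g]$. It also satisfies the Bochner formula [14],

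$$
\mathbb E_\mu(\mathcal L_\mu f)^2=\mathbb E_\mu\|\nabla^2f\|_F^2+\mathbb E_\mu[\nabla f^{\mathsf T}\,\nabla^2\psi\,\nabla f]. \tag{A·2}
$$

If $\psi$ and $f$ are even, then

$$
\operatorname{Var}_\mu f\le(2\varepsilon)^{-1}\mathbb E_\mu|\nabla f|^2 . \tag{A·3}
$$

This improvement comes from [15]. Indeed, each $\partial_if$ has mean zero, so (A·1) and (A·2) give $\mathbb E_\mu(\mathcal L_\mu f)^2\ge2\varepsilon\mathbb E_\mu|\nabla f|^2$. The spectral gap on even functions is thus at least $2\varepsilon$.

Put $m=\nabla\ell_\tau$, $A=\nabla^2\ell_\tau$ and $T=\nabla^3\ell_\tau$. These are the mean, covariance and third central moment of the posterior law of $U=e^\tau V$. That law has a positive definite covariance, and log-concavity of $V$ lets us apply (A·1) to it with $\varepsilon=1$. Hence $0\prec A\preceq I$, and the posterior Poincaré constant is at most

$$
\beta\equiv\|A\|_{\rm op}^{1/2}\le1 .
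$$

Let $\mathcal L=\Delta-y\cdot\nabla$. Differentiating (2) gives

$$
\dot\ell=y\cdot m-\operatorname{tr}A-|m|^2=-\mathcal L\ell-|m|^2 . \tag{A·4}
$$

Since $m(0)=0$, we have $|m|\le|y|$. By (A·1), the posterior central moments of each order are bounded in $y$ and $\tau$. All derivatives of $\ell$ therefore grow at most polynomially in $y$, locally uniformly in $\tau$. Also $\ell\le|y|^2/2$. These bounds justify the differentiations and integrations by parts below for every $\alpha\in[0,1)$.

Let $F_q=\operatorname{tr}A^q$. The first inequality of the next lemma is a version of an estimate of Chen [16], combined with (A·1).

**Lemma 4:** Let $q\in\{2,4\}$. At a given $y$, use an orthonormal basis in which $A=\operatorname{diag}(a_i)$. Then

$$
\sum_{i,j,k}a_i^{q-2}T_{ijk}^2\le4\beta F_q,\qquad |\nabla F_q|\le2q\sqrt\beta\,F_q . \tag{A·5}
$$

(Proof of Lemma 4)

Fix $i$. Put $B_{jk}=T_{ijk}/(a_j+a_k)$ and $s_i=\sum_{j,k}T_{ijk}^2/(a_j+a_k)$. Then $s_i$ is the posterior covariance of $U_i$ and $(U-m)^{\mathsf T}B(U-m)$. By the Poincaré inequality, the latter has variance at most $4\beta\sum_{j,k}B_{jk}^2a_k=2\beta s_i$. The Cauchy–Schwarz inequality gives $s_i\le2\beta a_i$, and so

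$$
\sum_{i,j,k}\frac{a_i^{q-1}}{a_j+a_k}T_{ijk}^2\le2\beta F_q .
$$

For positive $a,b,c$, Chebyshev's sum inequality and Nesbitt's inequality give

$$
\sum_{\rm cyc}\frac{a^{q-1}}{b+c}\ge\frac13\sum_{\rm cyc}a^{q-2}\sum_{\rm cyc}\frac a{b+c}\ge\frac12\sum_{\rm cyc}a^{q-2}.
$$

The symmetry of $T$ now yields the first claim. For the second,

$$
|\nabla F_q|^2=q^2\sum_k\Big(\sum_ia_i^{q-1}T_{iik}\Big)^2\le q^2F_q\sum_{i,k}a_i^{q-2}T_{iik}^2\le4q^2\beta F_q^2 .
$$

□

In particular, $\log F_q$ is $2q$-Lipschitz. Gaussian concentration [14] gives $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{s^2L^2/2}$ for every $L$-Lipschitz $f$. With Jensen's inequality, this implies

$$
(\mathbb EF_q^4)^{1/4}\le C\,\mathbb EF_q\qquad(q=2,4). \tag{A·6}
$$

## Appendix B: Proof of Lemma 1

The measure defining $\mathbb E_\alpha$ is even. Its potential has Hessian $I-\alpha A\succeq\varepsilon I$, and its operator is $\mathcal L_\alpha=\mathcal L+\alpha m\cdot\nabla$. Put

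$$
u=-\mathcal L_\alpha\ell,\qquad v=|m|^2-J_\alpha,\qquad H=\mathbb E_\alpha F_2,\qquad D=\mathbb E_\alpha[m^{\mathsf T}Am]\in[0,J_\alpha].
$$

Both $u$ and $v$ have mean zero. By (A·4), $\dot\ell=u-\varepsilon v-\varepsilon J_\alpha$, which proves the first statement of (4). The last statement of (4) is (A·3) for $\gamma$.

We have $\nabla v=2Am$ and $A^2\preceq A$. Formula (A·2), integration by parts and (A·3) give, respectively,

$$
\mathbb E_\alpha u^2=H+J_\alpha-\alpha D,\qquad \mathbb E_\alpha[uv]=2D,\qquad \varepsilon\,\mathbb E_\alpha v^2\le2D .
$$

Differentiating both the integrand and the measure in $J_\alpha$, we obtain

$$
\begin{aligned}
\dot J_\alpha&=2\mathbb E_\alpha[m\cdot\nabla\dot\ell]+\alpha\mathbb E_\alpha[v\dot\ell]
=\mathbb E_\alpha[(2u+\alpha v)(u-\varepsilon v)]\\
&=2H+2J_\alpha-4\varepsilon D-\alpha\varepsilon\,\mathbb E_\alpha v^2 .
\end{aligned} \tag{A·7}
$$

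Since $\operatorname{Var}_\alpha\dot\ell=\mathbb E_\alpha(u-\varepsilon v)^2$, it follows that

$$
\dot J_\alpha-2\operatorname{Var}_\alpha\dot\ell=(\alpha+2\varepsilon)\big(2D-\varepsilon\,\mathbb E_\alpha v^2\big)\ge0 .
$$

Next, apply (A·2) to each $m_i$ and use (A·5) with $q=2$:

$$
\sum_i\mathbb E_\alpha(\mathcal L_\alpha m_i)^2\le\mathbb E_\alpha\sum_{i,j,k}T_{ijk}^2+H\le5H .
$$

Consequently,

$$
H=-\sum_i\mathbb E_\alpha[m_i\mathcal L_\alpha m_i]\le\sqrt{5HJ_\alpha},
$$

so $H\le5J_\alpha$. By (A·7), $\dot J_\alpha\le12J_\alpha$. This completes the proof of (4).

To prove (5), let $e$ be a unit vector and put $s^2=\mathbb E_\alpha(e\cdot y)^2$. Integration by parts gives

$$
s^2=1+\alpha\mathbb E_\alpha[(e\cdot y)(e\cdot m)]\le1+s\sqrt{J_\alpha},
$$

so $s\le1+\sqrt{J_\alpha}$. The first inequality in (A·1) then yields

$$
\mathbb E_\alpha v^2\le4\varepsilon^{-1/2}\big(1+\sqrt{J_\alpha}\big)J_\alpha .
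$$

Applying (A·1) to the odd functions $m_i$ gives $H\ge\varepsilon J_\alpha$. Substituting these bounds and $D\le J_\alpha$ into (A·7), we find

$$
\dot J_\alpha\ge\alpha\big(2-4\sqrt\varepsilon-4\sqrt{\varepsilon J_\alpha}\,\big)J_\alpha .
$$

For $\varepsilon\le1/16$, this implies (5). □

## Appendix C: Proof of Lemma 2

Put $N_q(\tau)=(\mathbb EF_q)^{1/q}$ for $q=2,4$. The Gaussian Poincaré inequality gives $J\le N_2^2$.

*(i) The limit $\tau\to-\infty$.* The matrix $A(y)/t$ is the covariance of $V$ after reweighting by $\exp(\sqrt t\,V\cdot y-t|V|^2/2)$. This weight is at most $e^{|y|^2/2}$ and tends to one. Hence $A(y)/t\to\Sigma$. By Lemma 4,

$$
\|A(y)\|_F\le e^{2|y|}\|A(0)\|_F .
$$

Moreover, $m(0)=0$ and $\ell_\tau(0)/t\to-\frac12\operatorname{tr}\Sigma$. Integrating twice along rays and using dominated convergence, we get $\ell_\tau/t\to Q$ pointwise and in $L^2(\gamma)$. We also get

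$$
K/t\to0,\qquad N_2/t\to1,\qquad N_4/t\to\rho .
$$

In particular, $J\to0$ and $\bar\ell_\tau/t\to Q$.

*(ii) Growth of the posterior covariance.* We follow the traces of powers of $A$, as is done in stochastic localization [16], [17]. Here the expectation is taken under pure noise. Differentiating (A·4) twice in $y$ gives

$$
\dot A=2A-\mathcal LA-2A^2-2\sum_km_k\partial_kA .
$$

Multiply by $qA^{q-1}$, take the trace and the expectation, and drop the nonpositive term arising from $A^2$. This gives

$$
\partial_\tau\mathbb EF_q\le2q\,\mathbb EF_q+q\sum_k\mathbb E\operatorname{tr}\big(\partial_k(A^{q-1})\,\partial_kA\big)-2\mathbb E[m\cdot\nabla F_q].
$$

By the weighted arithmetic–geometric mean inequality and (A·5),

$$
\sum_k\operatorname{tr}\big(\partial_k(A^{q-1})\,\partial_kA\big)=\sum_{l=0}^{q-2}\sum_{i,j,k}a_i^la_j^{q-2-l}T_{ijk}^2\le4(q-1)\beta F_q .
$$

We have $\mathbb E\beta^2\le N_4$. Hölder's inequality, (A·5) and (A·6) therefore give

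$$
\mathbb E[\beta F_q]\le CN_4^{1/2}\,\mathbb EF_q,\qquad \mathbb E|m\cdot\nabla F_q|\le CN_4^{1/4}N_2\,\mathbb EF_q . \tag{A·8}
$$

Since $\partial_\tau\log t=2$, we conclude that

$$
\partial_\tau\log(N_q/t)\le C\big(N_4^{1/2}+N_4^{1/4}N_2\big)\qquad(q=2,4). \tag{A·9}
$$

By (i), the bounds

$$
N_2\le2t,\qquad N_4\le2\rho t \tag{A·10}
$$

hold for all sufficiently negative $\tau$. As long as they hold, the integral of the right side of (A·9) from $-\infty$ is at most

$$
C\big\{(\rho t)^{1/2}+\rho^{1/4}t^{5/4}\big\}.
$$

For $t\le c_0\rho^{-1/5}$, this is at most $C(c_0^{1/2}+c_0^{5/4})$, which is less than $\log2$ for a small absolute $c_0$. By continuity, (A·10) holds throughout this range. We stay in this range from now on, so that $\rho t\le c_0\le1$.

*(iii) Approximation by $Q$.* By (A·4) and $\dot K=J$,

$$
t\,\partial_\tau(\bar\ell/t)=-(\mathcal L+2)\bar\ell-(|m|^2-J). \tag{A·11}
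$$

The function $\bar\ell$ is even and has mean zero. Its Hermite expansion is thus $\sum_\nu f_\nu$ over $\nu=2,4,\ldots$, with $\mathcal Lf_\nu=-\nu f_\nu$. By (A·5), (A·8) and (A·10),

$$
\begin{aligned}
\mathbb E\{(\mathcal L+2)\bar\ell\}^2&=\sum_\nu(\nu-2)^2\,\mathbb Ef_\nu^2\le\sum_\nu\nu(\nu-1)(\nu-2)\,\mathbb Ef_\nu^2\\
&=\mathbb E\sum_{i,j,k}T_{ijk}^2\le C(\rho t)^{1/2}t^2 .
\end{aligned}
$$

For the other term in (A·11), put $z=(\mathbb E|m|^4)^{1/2}$. The Gaussian Poincaré inequality gives

$$
z^2-J^2=\operatorname{Var}|m|^2\le4\mathbb E|Am|^2\le4N_4^2z .
$$

Thus $z\le J+4N_4^2\le Ct^2$, and $\operatorname{Var}|m|^2\le C(\rho t)^2t^2$.

The $L^2(\gamma)$ norm of $\partial_\tau(\bar\ell/t)$ is therefore at most $C(\rho t)^{1/4}$. Integrating from $-\infty$ and using Minkowski's inequality, we obtain

$$
\mathbb E\sup_{\sigma\le\tau}\big|e^{-2\sigma}\bar\ell_\sigma-Q\big|^2\le C(\rho t)^{1/2}. \tag{A·12}
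$$

*(iv) Conclusion.* Since $\mathbb EQ^2=1/2$, (A·12) gives $\mathbb E\bar\ell_\tau^{\,2}\ge t^2/4$ after decreasing $c_0$ if necessary. By (4), $J\ge t^2/2$.

The Carbery–Wright inequality [18] states that a nonzero polynomial $P$ of degree at most two satisfies $\mathbb P\big(|P|\le\delta(\mathbb EP^2)^{1/2}\big)\le C\sqrt\delta$. Since $\ell\le\bar\ell$, the event in (6) requires either $|Q|\le\delta$ or $\sup_{\sigma\le\tau}|e^{-2\sigma}\bar\ell_\sigma-Q|>\delta$. By (A·12), its probability is at most

$$
C\sqrt\delta+C(\rho t)^{1/2}\delta^{-2}.
$$

Taking $\delta=(\rho t)^{1/5}$ proves (6). □
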